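# Deciding Almost-Sure Termination of Monotone Semialgebraic Loops over One Real Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Super-martingale rules prove almost-sure termination once a variant has been supplied, but they do not say what the variant looks like or whether one exists. We study both questions for programs with finitely many control modes and one real variable. Assignments and probabilities are semialgebraic functions of the variable, so that $x-1$, $2x$, $x^2$ and $\sqrt x$ may occur together. Both demonic and angelic choice are allowed.

We prove a dichotomy for all such programs. Either the angel can almost surely drive the variable below a fixed bound, or, from some mode, the demon can keep it above any given bound with probability tending to one as its initial value grows. The winner needs to look only at the mode, and has a super-martingale certificate definable in the real exponential field. It is decidable who wins.

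For *monotone* loops, which have guard $x\ge x_0$, non-decreasing assignments and continuous positive probabilities, we deduce that almost-sure termination from all initial states is decidable. For monotone loops without angelic choice, the rule of McIver, Morgan, Kaminski and Katoen is complete with a definable variant and definable progress functions.

## 1 Introduction

A probabilistic loop is *almost-surely terminating* (AST) if it runs forever with probability zero. The rule of McIver, Morgan, Kaminski and Katoen [2018] proves this from a *variant*, a non-negative super-martingale that keeps making progress towards zero. Finding the variant is left to the user, and it takes invention even with one variable. One of their random walks has no affine variant, and they handle it with the harmonic numbers.

Those authors also point out the gap between knowing that a variant exists and being able to write it down. The completeness theorem of Majumdar and Sathiyanarayana [2025] does not close that gap. Its witnesses are built from the reachability probabilities of the very program to be verified.

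Write ${}_r\oplus$ for a probabilistic choice that goes left with probability $r$, and $\Box$ for demonic choice. For a positive rational $\alpha$, consider

$$
\mathtt{while}\ (x\ge2)\ \Big\{\ \big\{\,x:=2x\ \ \Box\ \ (x:=x^2\ {}_{1/2}\!\oplus\ x:=\sqrt x)\,\big\}\ \ {}_{\alpha/(x+\alpha)}\!\oplus\ \ x:=x-1\ \Big\}. \tag{1}
$$

Its assignments act on three scales, $x$, $\ln x$ and $\ln\ln x$. The probabilities depend on the state, and the demon may use the whole history. The loop turns out to be AST exactly when $\alpha<1/\ln2$. Examples like this raise three questions.

- **(A) Shape.** Can the variant be described without referring to the program's runs?
- **(B) Choice.** How much must the demon, or an angel opposing it, know about the state?
- **(C) Decision.** Can an algorithm tell whether the program terminates?

**The contribution of this paper** is to answer all three for programs with one real variable and semialgebraic expressions. For the behaviour at large values of the variable we need no further hypothesis: exponentials and logarithms suffice to define a certificate, the winning player needs to know only the control mode, and the winner is computable. For monotone loops this yields a decision procedure for AST from all initial states. It also yields definable variants for those loops when choice is demonic.

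The closest decidability results known to us concern counters, which change by bounded increments. They also assume constant probabilities, or else no choice and restricted control (§7).

## 2 Overview

Informally, the main result is this:

> Far from the origin, a one-variable program without choice behaves like finitely many random walks with Markov-modulated steps, each running either in $\ln x$ or in $\ln\ln x$. It comes back exactly when none of those walks is stuck or drifts upwards. With choice, it is enough to try the strategies that fix one action per mode.

Section 3 gives the definitions, and §4 states and proves the two theorems. Section 5 applies them to examples. Sections 6 and 7 review the mathematical and verification literature, and §8 discusses limitations.

## 3 Preliminaries

### 3.1 Programs

A function is *semialgebraic* if its graph is defined by a Boolean combination of polynomial inequalities with rational coefficients.

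**Definition 3.1.** A *one-variable program* has a finite set $Q$ of *modes* and a rational number $x_0\ge1$. A state is a pair $(q,x)\in Q\times\mathbb R$, and it is *terminal* if $x<x_0$.

Each mode belongs to the demon or to the angel and has a finite non-empty set of *actions*. An action is a finite list of *outcomes* $(r,q',f)$. Here $q'$ is a mode, $r$ and $f$ are semialgebraic functions on $[x_0,\infty)$, and the functions $r$ of an action are non-negative and sum to one.

In a non-terminal state $(q,x)$ the owner of $q$ selects an action, and the program moves to $(q',f(x))$ with probability $r(x)$.

The program is *monotone* if every $f$ is non-decreasing and every $r$ is continuous and positive. It is a *chain* if every mode has one action. △

A loop $\mathtt{while}\ (x\ge x_0)\ \{\mathit{Com}\}$, whose body is loop-free and uses $x$ and some Boolean variables, has this form. Postpone the assignments to $x$ to the end of the body by substitution, and make each choice point a mode. Tests on $x$ become probabilities with values 0 and 1; they are allowed in general, but not in monotone programs.

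Strategies may depend on the history. Only countably many histories start at a given state, so no measurability questions arise. A *policy* fixes one action for each mode of a player. The program is *AST* if the angel has a strategy that terminates almost surely from every state, against every demonic strategy.

For a function $V$ of the state we write $V_q(x)=V(q,x)$. The *drift* of $V$ under an action $a$ is

$$
L_aV(q,x)=\sum_{(r,q',f)\in a}r(x)\,V_{q'}(f(x))-V_q(x).
$$

In a chain we omit $a$. We use the following form of the existing rule, with one action counted as one iteration.

**Theorem 3.2** (existing: [McIver et al. 2018, Thm. 4.1]). *Suppose there is no angelic choice. Let $V\ge0$ be positive on non-terminal states, and let $p:[0,\infty)\to(0,1]$ and $d:[0,\infty)\to(0,\infty)$ be non-increasing. Suppose that in every non-terminal state $s$, every action $a$ has $L_aV(s)\le0$ and lowers $V$ by at least $d(V(s))$ with probability at least $p(V(s))$. Then the program is AST.*

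### 3.2 Tame Functions

"Eventually" means for all sufficiently large $x$. "Definable" means first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. We use three standard facts.

1. The first-order theory of the real field is decidable. A semialgebraic function eventually has a convergent Puiseux expansion in decreasing rational powers of $x$, with computable real algebraic coefficients [Basu et al. 2006].
2. The real exponential field is o-minimal [Wilkie 1996]. Hence a definable function of one variable is $C^2$, monotone and of constant sign near $+\infty$, and likewise near $0^+$. Derivatives, composites and inverses of definable functions are definable [van den Dries 1998].
3. If logarithms $\lambda_1,\dots,\lambda_n$ of algebraic numbers are linearly independent over $\mathbb Q$, then $1,\lambda_1,\dots,\lambda_n$ are linearly independent over the algebraic numbers [Baker 1975, Thm. 2.1].

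### 3.3 Return, Escape and Their Certificates

A program *returns* if, for some $N$, the angel can almost surely reach $x<N$ from every state. It *escapes* if there are a mode $q$ and a demonic strategy with the following property: for every $N$, the probability of ever reaching $x<N$ from $(q,x)$ tends to 0 as $x\to\infty$, uniformly over angelic strategies. A program cannot do both.

Each $r$ is eventually zero or eventually positive, and we discard outcomes of the first kind. Each $f$ is either eventually bounded above, or satisfies $f(x)\sim cx^\rho$ with $c>0$ and rational $\rho>0$. We call $\rho$ its *exponent*.

Add a mode $\downarrow$ whose only outcome halves $x$ and stays in $\downarrow$. Redirect each bounded outcome to $\downarrow$, leaving $x$ unchanged. We call the result the *drained* program and consider it only for large $x$. All its updates tend to infinity and are eventually increasing.

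**Definition 3.3.** Certificates for a drained program are families of definable functions, one for each mode.

- A *return certificate* $U$ has $U_q\to\infty$ for every $q$. Eventually $L_aU<0$ for every action of each demonic mode, and for some action of each angelic mode.
- An *escape certificate* $Z$ is eventually positive, and has $Z_q\to0$ for some $q$. Eventually $L_aZ\le0$ for every action of each angelic mode, and for some action of each demonic mode. △

**Lemma 3.4.** *A return certificate implies that the original program returns, by a policy of the angel. An escape certificate implies that it escapes, by a policy of the demon.*

*Proof.* Let the player use the actions named by the certificate. Choose $N_0$ so that the certificate is continuous and positive on $[N_0,\infty)$. Take any $N$ so large that the inequalities hold, with continuous drifts, on $[N,\infty)$, and that all updates map $[N,\infty)$ into $[N_0,\infty)$. Stop the drained program when $x<N$.

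The stopped $U$ is a non-negative super-martingale. So almost surely it is bounded and its drifts have a finite sum. On a run that never stops, boundedness of $U$ confines $x$ to a compact interval, where the drift is bounded away from zero. Such runs therefore have probability zero.

The function $Z$ is at least some $c_N>0$ on $[N_0,N]$. So the probability of stopping is at most $Z_q(x)/c_N$, which tends to 0.

For large $N$, a bounded outcome of the original program leads below $N$ at once, and a visit to $\downarrow$ leads below $N$ surely. Both conclusions therefore carry over to the original program. □

## 4 A Decision Procedure for Return and Termination

### 4.1 The Theorems

**Theorem 4.1 (Dichotomy).** *For every one-variable program, the drained program has exactly one of the two kinds of certificate, and it is decidable which. Thus the program either returns by an angelic policy or escapes by a demonic policy.*

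*For a chain that returns, the certificate can be written with real constants, arithmetic, rational powers, $\ln$ and $\min$.*

**Theorem 4.2 (Termination).** *Let $P$ be a monotone one-variable program.*

1. *It is decidable whether $P$ is AST.*
2. *If $P$ is not AST, there is a mode from which the demon avoids termination with probability tending to one as $x\to\infty$.*
3. *If $P$ is AST and has no angelic choice, then Theorem 3.2 applies to $P$ with definable $V$, $p$ and $d$.*

By part 2, if a monotone program preserves the integers, then AST from all integer states is equivalent to AST from all real states.

### 4.2 Strategy of the Proof

The proof of Theorem 4.1 has five steps.

- **A.** Certificates for two sub-programs can be glued together, because one is always a concave rescaling of the other in the mode where the sub-programs differ. This reduces the theorem to chains.
- **B.** We cut the runs of a chain into phases. Within a phase, a change of coordinates makes every update asymptotically linear.
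- **C.** We eliminate the modes that are left before $\ln x$ has time to change. A maximum principle shows that what remains is, to leading order, the generator of a Markov process.
- **D.** We show that the closed classes of this process that involve changes of phase really move on the scale $\ln\ln x$. This ensures that no further cancellation is hidden there.
- **E.** Each closed class has a mean drift. The signs of these drifts determine the certificate, and they are computable.

### 4.3 Rigorous Proof of Theorem 4.1

By Lemma 3.4 at most one kind of certificate exists. Throughout the proof, programs are drained.

#### A. It suffices to treat chains

Assume that every chain has a certificate. We show that every program $P$ has one, by induction on the number of actions. Choose a mode $k$ with at least two actions and split them into two non-empty sets. This gives programs $P_1$ and $P_2$, with certificates $V^1$ and $V^2$.

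We make two observations. First, if $\chi$ is concave and non-decreasing, then

$$
L_a(\chi\circ V)\le\chi'(V)\,L_aV, \tag{2}
$$

where $\chi'$ is a one-sided derivative.

Second, suppose that $V^1$ and $V^2$ are of the same kind and that eventually $V^1_k=V^2_k$. Then $V=\min(V^1,V^2)$ is a certificate of that kind for $P$. Indeed, by o-minimality, in each mode one of the two functions, say $V^i$, eventually attains the minimum, and there $L_aV\le L_aV^i$. In mode $k$ both attain it, so the inequalities of both sub-programs are inherited.

*Case 1: $k$ is demonic.* An escape certificate for $P_1$ or $P_2$ is one for $P$. So suppose both are return certificates.

The function $\chi=V^1_k\circ(V^2_k)^{-1}$ is definable and increases to infinity. Its second derivative eventually has constant sign, so either $\chi$ or $\chi^{-1}$ is eventually concave. Exchanging the indices if necessary, assume that $\chi$ is. By (2), $\chi\circ V^2$ is a return certificate for $P_2$. It agrees with $V^1$ in mode $k$, so the second observation applies.

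*Case 2: $k$ is angelic.* A return certificate for $P_1$ or $P_2$ is one for $P$. So suppose both are escape certificates.

If some $V^i_k$ does not tend to zero, it is eventually at least some $c>0$. Then $\min(V^i,c)$ is an escape certificate for $P$: in mode $k$ it takes its largest possible value, so every action there has non-positive drift.

Otherwise $\chi=V^1_k\circ(V^2_k)^{-1}$ is increasing near $0^+$, with limit 0. As before we may assume it is concave on some interval $(0,\eta]$. Extend it by the constant $\chi(\eta)$, and glue $V^1$ with $\chi\circ V^2$.

This completes the induction. A certificate remains a certificate when the winner's policy and any policy of the opponent are fixed. Hence $P$ returns if and only if

$$
\text{there is an angelic policy such that, for every demonic policy, the resulting chain returns.} \tag{3}
$$

There are finitely many policies. So it remains to construct certificates for chains, and to decide their kind.

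#### B. Phases make the updates asymptotically linear

We unfold the chain so that it remembers the exponent at which each mode has been seen during the current *phase*. An unfolded mode is a pair $(q,\mu)$, where $\mu$ is a partial map from $Q$ to the positive rationals, defined at $q$. Its variable is $u=x^{1/\mu(q)}$. Phases begin in the modes $q^*=(q,\{q\mapsto1\})$.

Consider an outcome $(r,q',f)$ of $q$ with exponent $\rho$, and put $\sigma=\mu(q)\rho$. From $(q,\mu)$ it is taken with probability $r(u^{\mu(q)})$ and performs

$$
u:=f(u^{\mu(q)})^{1/\sigma}.
$$

This update is semialgebraic and has exponent 1. Its target is determined as follows.

- If $\mu(q')$ is undefined or equals $\sigma$, the target is $(q',\mu\cup\{q'\mapsto\sigma\})$.
- Otherwise there is a *conflict*, and the target is a new *exit* mode $[q',\sigma]$. Its only outcome performs $u:=u^\sigma$ and moves to $q'^*$.

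A phase extends $\mu$ fewer than $|Q|$ times, so only finitely many unfolded modes are reachable from the $q^*$.

A certificate $V$ for the unfolded chain gives one of the same kind for the original chain, namely

$$
\min_\mu V_{(q,\mu)}\big(x^{1/\mu(q)}\big).
$$

To see this, apply the drift inequality at the minimising copy, and once more at any exit that it enters. Each resulting value is at least the minimum belonging to the corresponding successor in the original chain. If an escape certificate tends to zero in an exit mode, it also does so in the next mode, so that requirement is preserved too.

From now on we work with the unfolded chain and call its variable $x$ again. Let $E$ be the set of exits.

A *trap* is a non-empty set of non-exit modes, closed under outcomes, together with semialgebraic functions $g_k\to\infty$ such that eventually $f\circ g_k=g_{k'}$ for every outcome from $k$ to $k'$ in the set. A trap gives an escape certificate: take $1/g_k^{-1}(x)$ in the trap and 1 elsewhere.

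Traps can be detected. For each bottom strongly connected component without exits, define the $g_k$ by composing updates along a spanning tree, and test the remaining identities by Fact 1. We assume from now on that there is no trap.

#### C. Eliminating the fast modes

**Formal operators.** Put $y=\ln x$. Let $\partial=d/dy$, and let $\tau_\gamma$ be the shift $\varphi(y)\mapsto\varphi(y+\gamma)$. Choose $\delta=1/n$, with $n$ a positive integer, such that all exponents in the Puiseux expansions of the chain lie in $\delta\mathbb Z$.

Let $\mathcal O$ be the ring of formal series

$$
\sum_{m\in\delta\mathbb Z,\ m\ge m_0}x^{-m}B_m,
$$

where each $B_m$ is a finite sum of terms $\alpha\,\partial^j\tau_\gamma$, with $\alpha$ and $e^\gamma$ real algebraic. Multiplication is composition, so

$$
\partial\,x^{-m}=x^{-m}(\partial-m),\qquad \tau_\gamma\,x^{-m}=e^{-m\gamma}x^{-m}\tau_\gamma .
$$

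The *order* $\nu$ of a series is the least $m$ with $B_m\ne0$. The order of a matrix is the least order of its entries. A series whose first coefficient is a non-zero scalar is invertible, by the geometric series.

An update of a non-exit mode has the form $\ln f(x)=y+\gamma+\lambda(x)$ with $\lambda=O(x^{-\delta})$. By Taylor's formula, its outcome is represented by

$$
r(x)\sum_{j\ge0}\frac{\lambda(x)^j}{j!}\,\partial^j\tau_\gamma\ \in\ \mathcal O .
$$

Thus $L$ becomes a matrix over $\mathcal O$, with one row for each non-exit mode and one column for each mode. It has non-negative order, and $L\mathbf1=0$.

**The invariant.** We maintain a partition of the modes into an eliminated set $F$ and a remaining set $R\supseteq E$, starting with $F=\emptyset$. We require three properties.

- **(I1)** The block $-L_{FF}$ has an inverse $G$ over $\mathcal O$.

Let $T$ be the matrix, with columns indexed by $R$, that is the identity on the rows in $R$ and is $GL_{FR}$ on the rows in $F$. Then $T\mathbf 1=\mathbf 1$, and the rows of $LT$ in $F$ vanish. Let $A$ consist of the rows of $LT$ in $R\setminus E$, so that $A\mathbf1=0$.

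- **(I2)** We have $\nu(T)\ge0$, and the entries of the coefficient $T^0$ of $x^0$ are non-negative combinations of shifts. Since $T\mathbf1=\mathbf1$, each row of $T^0$ is a probability distribution on pairs $(j,\gamma)$.
- **(I3)** If $T_{kj}\ne0$, some path of outcomes leads from $k$ to $j$, with all modes before $j$ in $F$.

**From formal series to functions.** Let $g=\max(0,-\nu(G))$ and let $M\ge g+1$ be an integer. Write $\lfloor B\rfloor$ for the finite sum of the terms of $B$ of order less than $M+1$. For smooth functions $\varphi=(\varphi_j(y))_{j\in R}$, define actual functions on all modes by

$$
V^\pm=\lfloor T\rfloor\varphi\ \pm\ \lfloor Gx^{-M}\rfloor\mathbf1 ,
$$

where the second term is zero on $R$. Thus $V^\pm=\varphi$ on $R$.

Let $\|\varphi\|$ denote 1 plus a bound for $\varphi$ and finitely many of its derivatives, within bounded distance of $y$. The number of derivatives and the distance depend on $M$ but not on $\varphi$. By Taylor's theorem, the true drift of these finite sums agrees with the formal product up to $O(x^{-M-1}\|\varphi\|)$. Therefore

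$$
\begin{aligned}
V^\pm&=T^0\varphi+O(x^{-\delta}\|\varphi\|)&&\text{in all modes},\\
LV^\pm&=\mp x^{-M}+O(x^{-M-1}\|\varphi\|)&&\text{on }F,\\
LV^\pm&=\lfloor A\rfloor\varphi+O(x^{g-M}\|\varphi\|)&&\text{on }R\setminus E .
\end{aligned} \tag{4}
$$

If row $i$ of $A$ is non-zero, let $m_i$ be its order and $\mathcal A_i$ its coefficient of $x^{-m_i}$. For $M\ge g+m_i+1$, the last line of (4) gives

$$
(LV^\pm)_i=x^{-m_i}\big(\mathcal A_i\varphi+O(x^{-\delta}\|\varphi\|)\big). \tag{5}
$$

**Lemma 4.3.** *Assume (I1)–(I3), and let $i\in R\setminus E$. Then row $i$ of $A$ is non-zero, and*

$$
\mathcal A_i\varphi=a_i\varphi_i''+b_i\varphi_i'+\sum_{(j,\gamma)\ne(i,0)}\kappa_{ij\gamma}\big(\varphi_j(y+\gamma)-\varphi_i(y)\big), \tag{6}
$$

*where the sum is finite, $a_i\ge0$, and all $\kappa_{ij\gamma}\ge0$.*

*Proof.* Call a smooth $\varphi$ a *peak* if $\varphi_i(0)=0$, if $\varphi_j(y)<0$ for all $(j,y)\ne(i,0)$, and if $\varphi=-1$ outside a compact set. For large $N$, form $V^-$ from the translate $\varphi(y-\ln N)$. The estimates (4) hold uniformly in $N$. Fix a sufficiently wide window $|y-\ln N|\le\Lambda$.

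*We claim that $V^-\le0$ in the window, for large $N$.* This holds on $R$. If it fails, the maximum of $V^-$ over the window is positive and is attained in a mode of $F$. By (4) and (I2), $V^-=-1+o(1)$ outside a fixed neighbourhood of $\ln N$. So the maximum is attained far enough inside the window that all successors lie in the window too. Then $LV^-\le0$ at that point. But (4) gives $LV^->0$ on $F$, which proves the claim.

*The row is non-zero.* Suppose it is zero, and choose a peak with $\varphi_i(y)=-y^2$ near 0. By (4), $|LV^-|=O(N^{g-M})$ in the window, on $F\cup\{i\}$.

Take any path of $n\geq1$ outcomes that starts in $i$, passes only through $F$, and ends in some $j\in R$. Let $h$ be its composite update, and take the window wide enough to contain the path from $(i,N)$ and all its successors. There is a $c$, independent of $M$, such that all outcome probabilities in the window are at least $N^{-c}$.

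Since $V^-\le0$, a point on the path with value at least $-\varepsilon$ has all its successors' values at least $-N^c(\varepsilon+O(N^{g-M}))$. Starting from $V^-_i(N)=0$, we obtain

$$
\varphi_j\big(\ln(h(N)/N)\big)\ge-O(N^{nc+g-M}).
$$

As $M$ is arbitrary, $j=i$ and $h(N)/N-1$ decays faster than every power of $N$. By its Puiseux expansion, $h$ is eventually the identity.

By (I3) and $T\mathbf1=\mathbf1$, every mode in $F$ has a path to $R$. So each path from $i$ through $F$ to a mode $k\in F$ can be completed to a return to $i$, by a continuation depending only on $k$. The completed path has the identity as its composite update. Hence the composite $g_k$ of the first part depends only on $k$. With $g_i$ the identity, the modes reachable from $i$ form a trap, a contradiction.

*The row has the form (6).* Since $V^-\le0=V^-_i(N)$, we have $(LV^-)_i(N)\le0$. Letting $N\to\infty$ in (5) gives $(\mathcal A_i\varphi)(0)\le0$ for every peak.

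Now $(\mathcal A_i\varphi)(0)$ is a finite linear combination of numbers $\varphi_j^{(n)}(\gamma)$. At the finitely many points $(j,\gamma)\ne(i,0)$ concerned, a peak can have any negative values and any derivatives. So those derivatives have coefficient zero, and those values have non-negative coefficients.

At $(i,0)$, a peak can have any negative second derivative and any higher derivatives. So the second derivative has a non-negative coefficient, and the higher ones have coefficient zero. Finally, $\mathcal A_i\mathbf1=0$ determines the coefficient of $\varphi_i(0)$. □

We call each term of (6) with $\kappa_{ij\gamma}>0$ a *jump* from $i$ to $j$. Call $i$ *fast* if $a_i=b_i=0$ and there is no jump from $i$ to itself.

A fast mode has total jump rate $\kappa>0$, since $\mathcal A_i\ne0$. So $-A_{ii}=x^{-m_i}(\kappa+\cdots)$ is invertible. This entry is the Schur complement of $-L_{FF}$ in the block of $-L$ on $F\cup\{i\}$. Hence we can move $i$ into $F$ and preserve (I1). The new matrix $T$ has entries

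$$
T_{kj}+T_{ki}\,(-A_{ii})^{-1}A_{ij}\qquad(j\in R\setminus\{i\}).
$$

The factor $(-A_{ii})^{-1}A_{ij}$ has non-negative order, and its coefficient of $x^0$ is $\sum_\gamma(\kappa_{ij\gamma}/\kappa)\tau_\gamma$. This preserves (I2). Also $A_{ij}\ne0$ only if a path leads from $i$ through $F$ to $j$, which preserves (I3).

Repeat until no fast mode remains. The set $R$ stays non-empty, because a fast mode has a jump to another mode of $R$. From now on $F$, $R$, $T$ and $\mathcal A$ refer to this final stage.

#### D. Closed classes with exits move on the scale $\ln\ln x$

We complete $\mathcal A$ by giving each exit $e=[q,\sigma]$ the row

$$
\mathcal A_e\varphi=(T^0\varphi)_{q^*}(\sigma y)-\varphi_e(y). \tag{7}
$$

Thus $e$ has jumps $y\mapsto\sigma y+\gamma$, of total rate one, distributed according to row $q^*$ of $T^0$. We give these jumps exponent $\sigma$, and the jumps in (6) exponent 1.

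The jump rates define a finite continuous-time Markov chain on $R$. A *class* will mean a closed communicating class of that chain.

Let $C$ be a class containing an exit, and let $k$ be a mode whose row of $T^0$ is supported in $C$. Let $C_k\subseteq C$ be the set of modes reachable from that support by jumps out of non-exit modes, including the support itself.

**Lemma 4.4.** *With probability tending to one as $N\to\infty$, the unfolded chain started at $(k,N)$ reaches its first exit in $C_k$, and does so before $x$ falls below $\sqrt N$.*

*Proof.* For $j\in C_k$, let $n_j$ be the expected time for the finite chain to reach an exit. It is finite, and $\mathcal An=-1$ on $C_k\setminus E$.

Fix $\eta>0$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes at all shifts occurring in $T^0$ and equals 1 outside a compact set. Make it vary so slowly that $|\mathcal A_i\psi|\le\eta/2$ for all non-exit $i\in R$, where $\psi$ is used in every mode. Put

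$$
\varphi_j=\eta n_j+\psi(y-\ln N)\quad(j\in C_k),\qquad \varphi_j=1\quad(j\in R\setminus C_k).
$$

Fix a wide window around $\ln N$. By (4) and (5), for large $N$ the drift of $V^+$ is negative and bounded away from zero in this window, on $F\cup(C_k\setminus E)$. So the chain almost surely leaves that region.

When it leaves, $V^+\ge-o(1)$. Moreover $V^+\ge1-o(1)$, unless it leaves by an exit of $C_k$ inside the window. The initial value is at most $\eta\max_jn_j+o(1)$, so by optional stopping the same bound holds for the probability of failure. The window lies above $\sqrt N$ for large $N$, and $\eta$ was arbitrary. □

**Lemma 4.5.** *Every class $C$ containing an exit has a cycle of jumps whose exponents have product different from 1.*

*Proof.* Take an exit $[q_0,\sigma_0]\in C$ and apply Lemma 4.4 to $q_0^*$. There are an exit $[q,\sigma]\in C$ and a constant $c>0$ such that, for arbitrarily large $N$, the phase from $(q_0^*,N)$ ends at $[q,\sigma]$ without falling below $\sqrt N$, with probability at least $c$.

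Such a phase ends with a conflict at $q$, so it has visited $q$ earlier. Condition on the history up to its first visit. We obtain a state $((q,\mu),u)$, with $u\ge\sqrt N$, from which the phase ends in this way with probability at least $c$. Passing to a subsequence, we may keep $\mu$ fixed. Put $\sigma'=\sigma/\mu(q)$, which differs from 1.

Now start a fresh phase at $(q^*,u^{\mu(q)})$, which represents the same state of the original chain, and follow the same outcomes. Up to rescaling, the fresh phase remembers only part of what the old phase remembered. So it meets no earlier conflict, and it ends at $[q,\sigma']$. This has probability at least $c$, for arbitrarily large starting values.

Since $[q,\sigma]\in C$, Lemma 4.4 also applies to $q^*$. It forces $[q,\sigma']\in C_{q^*}$. Hence there is a cycle that leaves $[q,\sigma']$ by a jump of exponent $\sigma'$ and comes back by jumps of exponent 1. □

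#### E. Constructing the certificate and deciding its kind

We first record how inequalities for $\mathcal A$ pass to the chain. Suppose that $\varphi$ is definable and smooth for large $y$, that $\varphi$ and each of its derivatives are $O(y)$, and that for some $c>0$ eventually

$$
\mathcal A_i\varphi\le-c\,y^{-2}\qquad(i\in R'\subseteq R). \tag{8}
$$

Then, for large $M$, the function $V^+$ is definable and eventually has $LV^+<0$ on $F\cup R'$. This follows from (4), (5) and (7), because all the relative errors decay exponentially in $y$.

**One class.** For a class $C$ without exits, put $w=y$ and let $\mathcal G$ be the restriction of $\mathcal A$ to $C$.

For a class with an exit, put $w=\ln y$. Let $\mathcal G$ have the same jumps and rates as $\mathcal A$ and no derivative terms, and let a jump of exponent $\sigma$ shift $w$ by $\ln\sigma$. For functions of $w$ with bounded first and second derivatives, $\mathcal A$ and $\mathcal G$ then differ by $O(1/y)$.

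In both cases $\mathcal G$ has the form (6) in the variable $w$; in the second case a jump from a mode to itself may have shift zero. We use the letters $a_i,b_i,\kappa,\gamma$ for its coefficients, and $\sum_{i\to j}$ for a sum over the jumps out of $i$. Let $\pi$ be the stationary distribution of the jump rates on $C$. Define the *mean drift*

$$
\beta_C=\sum_{i\in C}\pi_i\Big(b_i+\sum_{i\to j}\kappa\gamma\Big).
$$

On an irreducible finite chain, the Poisson equation is solvable for every right-hand side of mean zero. So there are vectors $h$ and $h'$ and a number $v$ such that, for all $i\in C$,

$$
\begin{aligned}
b_i+\sum_{i\to j}\kappa(\gamma+h_j-h_i)&=\beta_C,\\
a_i+b_ih_i+\sum_{i\to j}\kappa\big(\tfrac12\gamma^2+\gamma h_j+h'_j-h'_i\big)&=v .
\end{aligned} \tag{9}
$$

Suppose $\beta_C=0$. Stationarity gives

$$
\sum_i\pi_i\sum_{i\to j}\tfrac12\kappa(h_j-h_i)^2=-\sum_i\pi_ih_i\sum_{i\to j}\kappa(h_j-h_i).
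$$

Averaging the second line of (9), and using this identity with the first line, we obtain

$$
v=\sum_i\pi_i\Big(a_i+\tfrac12\sum_{i\to j}\kappa(\gamma+h_j-h_i)^2\Big).
$$

We claim that $v>0$. Otherwise every $a_i$ is zero and every jump has $\gamma=h_i-h_j$. By (9), every $b_i$ is then zero as well. In a class without exits, this makes every mode fast. In a class with an exit, it gives every cycle exponent product 1, contrary to Lemma 4.5. This proves the claim.

For $\Phi(w)=\ln w$ or $\Phi(w)=1/w$, put

$$
\varphi_i=\Phi(w)+h_i\Phi'(w)+h'_i\Phi''(w)\qquad(i\in C).
$$

Taylor's formula and (9) give

$$
\mathcal G\varphi=\beta_C\Phi'+v\,\Phi''+O(|\Phi'''|).
$$

Choose $\Phi=\ln w$ if $\beta_C\le0$, and $\Phi=1/w$ if $\beta_C>0$. In each case $\mathcal G\varphi\le-cw^{-2}$ eventually, for some $c>0$. When $w=\ln y$, this margin dominates the error $O(1/y)$. So (8) holds on $C$.

**Some class has $\beta_C>0$.** Use the function just constructed on $C$, and put $\varphi=1$ on $R\setminus C$. Then $V^+$ is eventually positive by (4), tends to zero on $C$, and has negative drift on $F\cup C$. It equals 1 in all other modes. Hence $\min(V^+,1)$ is an escape certificate.

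**Every class has $\beta_C\le0$.** Use the functions just constructed on all classes. For $i\in R$, let $n_i$ be the expected time for the finite chain to enter a class. Outside the classes, put

$$
\varphi_i=2\ln y+Kn_i .
$$

Eventually $\varphi_j\le2\ln y+Kn_j$ for every $j\in R$. The jumps change $\ln y$ by bounded amounts. So outside the classes $\mathcal A_i\varphi\le O(1)-K$, with the $O(1)$ term independent of $K$.

For large $K$, (8) therefore holds on all of $R$. By (4), $V^+$ tends to infinity in every mode, so it is a return certificate. This function, and its projection in Step B, have the explicit form stated in the theorem.

**The algorithm.** Any given coefficient of the series in Step C can be computed exactly, by arithmetic on algebraic numbers. The search for the first non-zero coefficient of a row ends, by Lemma 4.3. So we can compute the final $\mathcal A$, its classes and their stationary distributions.

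Each mean drift has the form $\alpha_0+\sum_j\alpha_j\ln c_j$, with real algebraic $\alpha_j$ and positive algebraic $c_j$. By Fact 3, it vanishes exactly when $\alpha_0=0$ and the vector $(\alpha_j)_{j\ge1}$ lies in the span of the integer relations among the $\ln c_j$.

These relations can be enumerated, since each is an identity $\prod_j c_j^{n_j}=1$ between algebraic numbers. Run that enumeration alongside numerical approximation of $\beta_C$. One of the two determines its sign.

A chain returns exactly when its unfolding has no trap and every $\beta_C\le0$. Together with (3), this proves Theorem 4.1. □

### 4.4 Proof of Theorem 4.2

Let $B_0$ be the set of terminal states. Obtain $B_{n+1}$ from $B_n$ by adding:

- the demonic states at which every action has an outcome in $B_n$;
- the angelic states at which some action has an outcome in $B_n$.

By monotonicity, each $B_n$ is downward closed in $x$ within each mode. Let $S$ be the complement of $\bigcup_nB_n$.

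There are finitely many actions, so $S$ is the largest set of non-terminal states in which the demon can keep the program surely. In each mode it is empty or an interval unbounded above. Thus $S\ne\emptyset$ exactly when there is a family of such intervals, not all empty, in which the demon can stay for one more step. Quantifying over the endpoints makes this a first-order sentence about the real field, so it is decidable.

We show that

$$
P\text{ is AST}\quad\Longleftrightarrow\quad P\text{ returns and }S=\emptyset. \tag{10}
$$

If $P$ does not return, it escapes by Theorem 4.1. If $S\ne\emptyset$, then $S$ contains all sufficiently large states of some mode. In both cases the conclusion of part 2 holds, and $P$ is not AST.

Conversely, suppose $P$ returns and $S=\emptyset$. For any $N$, the finitely many states $(q,N)$ lie in some $B_n$, and hence so does all of $Q\times[x_0,N]$. Runs of $n$ steps from this set stay in a bounded range, on which all outcome probabilities are bounded away from zero. So there is an $\eta>0$ such that, from this set, the angel can terminate within $n$ steps with probability at least $\eta$.

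Take $N$ as in the definition of return. The angel alternates between returning below $N$ and making such an attempt. This terminates almost surely, which proves (10) and parts 1 and 2.

For part 3, let $U$ be a return certificate. Choose $N_1\ge x_0$ above the eventual values of all bounded updates, and such that $U$ is continuous and positive on $[N_1,\infty)$. Let $U^0$ equal $U$ when $x\ge N_1$, and 0 otherwise.

For $x$ beyond some $N_2$, the drift $L_aU^0$ is at most the drift of $U$ in the drained program, which is continuous and negative. On $Q\times[x_0,N_2]$, the drift $L_aU^0$ is bounded above. Choose $n$ and $\eta$ as above for $N=N_2$.

Let $t$ be the termination time, and let $J_n(s)$ be the largest expected value of $\min(t,n)$ that the demon can achieve from $s$. This function is semialgebraic, by the recursion

$$
J_0=0,\qquad J_{n+1}=1+J_n+\max_aL_aJ_n
$$

on non-terminal states, with value 0 on terminal ones. Since $\min(t,n+1)=\min(t,n)+[t>n]$, the difference $J_{n+1}-J_n$ is at most the largest achievable probability of $t>n$. Therefore $L_aJ_n\le0$ in all non-terminal states, and $L_aJ_n\le-\eta$ when $x\le N_2$.

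For large $K$, put $V=U^0+KJ_n$. This function is definable, is positive on non-terminal states, and tends to infinity with $x$. Its drifts are negative, and bounded away from zero on every bounded range of $x$. Hence

$$
\varepsilon(v)=\min\Big(1,\ \inf\{-L_aV(s): s\text{ non-terminal},\ V(s)\le v,\ a\text{ an action at }s\}\Big)
$$

is positive, non-increasing and definable.

In a state with $V=v$, every action lowers $V$ by at least $\varepsilon(v)$ on average, and never by more than $v$. So it lowers $V$ by at least $\varepsilon(v)/2$ with probability at least $\varepsilon(v)/(2v)$. Theorem 3.2 therefore applies with

$$
d(v)=\frac{\varepsilon(v)}2,\qquad p(v)=\frac{\varepsilon(v)}{2(v+1)} .\qquad\square
$$

## 5 Case Studies

In each example $S=\emptyset$, because the downward outcomes lead to termination. So by (10), only return has to be decided.

### 5.1 The Walks of McIver et al.

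Their negative-binomial loop, demonically fair walk, fair-in-the-limit walk and escaping spline are all monotone when written with guard $x\ge1$. So is their Lazy Loper, with guard $x\ge2$.

The fair-in-the-limit walk steps down with probability $x/(2x+1)$, and otherwise steps up. Its leading term is $\tfrac12x^{-2}\partial^2$. Thus $\beta=0$, and the walk is AST.

The escaping spline resets $x$ to 0 with probability $1/(x+1)$, and otherwise increments it. Its leading row is $x^{-1}(\varphi'+\varphi_\downarrow-\varphi)$. Every run of the limiting chain ends in the drain, where $\beta=-\ln2$. So this loop is AST as well.

### 5.2 Three Scales and a Demon

Program (1) has two demonic policies. Under the first, eliminating the choice point leaves the leading row

$$
x^{-1}\big(-\varphi'(y)+\alpha(\varphi(y+\ln2)-\varphi(y))\big),
$$

so $\beta=\alpha\ln2-1$. Under the second, the classes other than the drain contain exits, with exponents $2$ and $1/2$ equally likely. There $\beta=0$.

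By (3), the loop is AST exactly when $\alpha<1/\ln2$; equality cannot occur for rational $\alpha$. No history-dependent mixture of the two actions does better for the demon. If the choice is made angelic instead, the loop is AST for every $\alpha$.

### 5.3 Nonlinear Updates That Cancel

Let two modes alternate, with guard $x\ge1$. The first squares $x$. For a rational $\epsilon\ge0$, the second performs

$$
x:=\sqrt x-1\quad{}_{\sqrt x/(2\sqrt x+1+\epsilon)}\!\oplus\quad x:=\sqrt x+1 .
$$

The exponents cancel, so a phase never meets a conflict. The terms of orders $0$ and $1$ then cancel during elimination. What remains is a positive multiple of $x^{-2}(\partial^2+\epsilon\,\partial)$. The loop is therefore AST exactly when $\epsilon=0$.

## 6 Review of the Mathematical Literature

The use of unbounded super-martingales to prove recurrence goes back to Foster [1952]. Lamperti [1960] analysed walks whose drift is of order $1/x$, using logarithmic test functions.

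Georgiou and Wade [2014] and Lo and Wade [2017] extended that analysis to walks with finitely many modes. They assume that the mode transitions converge to an irreducible matrix, and that increments have bounded moments. The correctors in Step E follow their method. Xu, Hansen and Wiuf [2023] classify one-dimensional continuous-time chains with polynomial rates.

Our hypotheses differ from these. We require semialgebraic data, but allow reducible limits, jumps such as $x\mapsto x^2$, and two players.

Several other ideas in the proof have earlier sources. Step C combines Gaussian elimination with the perturbed test functions of Evans [1989]. The last part of Lemma 4.3 is an elementary case of Courrège's [1965] description of operators satisfying the positive maximum principle.

The induction of Step A, which splits the actions of one mode, is in the style of Gimbert and Zielonka [2005]. Here o-minimality supplies the comparison between the two sub-programs. Puiseux series and o-minimality were applied to finite-state stochastic games by Bewley and Kohlberg [1976] and by Bolte, Gaubert and Vigeral [2015].

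## 7 Review of Related Work on Termination

**Majumdar and Sathiyanarayana [2025]** prove relative completeness of the rule of McIver et al. for programs over the rationals with bounded nondeterminism. Their witnesses are expressed in first-order arithmetic. **Labbadi et al. [2026]** give a complete rule for general Markov processes, with measurable witnesses. Those results cover far more programs than ours, but yield neither a decision procedure nor witnesses in an o-minimal language.

**Brázdil et al. [2010]** and **Brázdil, Brožek and Etessami [2010]** decide qualitative termination for one-counter Markov decision processes and games. They too find that strategies can often ignore the counter. Their probabilities are constant and their updates are unit increments. **Giesl, Giesl and Hark [2019]** decide termination for loops with constant probabilities and constant increments.

**Finkel, Haddad and Ye [2023]** allow weights that are polynomial in a counter, without nondeterminism. They decide the related property of decisiveness when there is one mode, or when the mode transitions form a constant irreducible matrix. They also show that arbitrary computable weights make it undecidable.

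**Moosbrugger et al. [2021]** automate several termination rules, including Theorem 3.2, for a class of polynomial loops with several variables. Their method is sound but is not a decision procedure. **Almagor et al. [2018]** use o-minimal invariants to analyse deterministic linear loops.

## 8 Theoretical Issues, Limitations and Caveats

### 8.1 Tameness Is Needed for Policies to Suffice

Consider a walk with steps $\pm1$ and two demonic actions. The first steps up with probability $2/3$ when $\lfloor\log_2x\rfloor$ is even, and with probability $1/3$ when it is odd. The second does the opposite.

Under either action alone, the products of the down-to-up odds are unbounded. So the walk returns, by the classical birth-and-death criterion. But a demon who looks at $x$ can always choose the upward bias, and then the walk escapes. Thus (3) fails for general computable probabilities.

### 8.2 What Monotonicity Is For

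Theorem 4.1 does not use monotonicity. Theorem 4.2 uses it only to control bounded ranges of $x$. Without it, termination from a given state includes reachability of an interval under a piecewise-affine map of the line, a problem going back to Koiran, Cosnard and Garzon [1994] that we do not address. Theorem 4.2 decides termination from *all* states, not from a given one.

Integer division is not semialgebraic, and together with remainder tests it makes termination undecidable [Conway 1972]. Programs with two unbounded variables, such as the Very Lazy Loper of McIver et al., are also outside our scope.

### 8.3 What Is Computed

The algorithm decides return and termination unconditionally, but we give no complexity bound. It does not construct the glued certificates of Step A. Those involve inverse functions and comparisons in the real exponential field. For programs with choice, we therefore prove that definable certificates exist, but do not claim an algorithm that prints them.

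## 9 Conclusion

For semialgebraic programs over one real variable, the behaviour at infinity is determined by the presence of traps and the signs of finitely many linear forms in logarithms. This holds with nonlinear assignments, state-dependent probabilities and both kinds of choice. For monotone loops it makes almost-sure termination from all states decidable. When their choice is demonic, it also shows that the rule of McIver et al. never needs a variant beyond the real exponential field.

Expected running time remains open for this class. The gluing argument does not apply to it directly, because concave rescaling preserves the sign of a drift but not its size.

## References

- S. Almagor, D. Chistikov, J. Ouaknine and J. Worrell. 2018. O-minimal invariants for linear loops. *ICALP*.
- A. Baker. 1975. *Transcendental Number Theory*. Cambridge University Press.
- S. Basu, R. Pollack and M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
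- T. Bewley and E. Kohlberg. 1976. The asymptotic theory of stochastic games. *Math. Oper. Res.* 1.
- J. Bolte, S. Gaubert and G. Vigeral. 2015. Definable zero-sum stochastic games. *Math. Oper. Res.* 40.
- T. Brázdil, V. Brožek and K. Etessami. 2010. One-counter stochastic games. *FSTTCS*. arXiv:1009.5636.
- T. Brázdil, V. Brožek, K. Etessami, A. Kučera and D. Wojtczak. 2010. One-counter Markov decision processes. *SODA*. arXiv:0904.2511.
- J. H. Conway. 1972. Unpredictable iterations. *Proc. Number Theory Conference*, Boulder.
- P. Courrège. 1965. Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. *Séminaire Brelot–Choquet–Deny* 10.
- L. van den Dries. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.
- L. C. Evans. 1989. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh A* 111.
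- A. Finkel, S. Haddad and L. Ye. 2023. About decisiveness of dynamic probabilistic models. *CONCUR*. arXiv:2305.19564.
- F. G. Foster. 1952. On Markov chains with an enumerable infinity of states. *Proc. Cambridge Philos. Soc.* 48.
- N. Georgiou and A. R. Wade. 2014. Non-homogeneous random walks on a semi-infinite strip. arXiv:1402.2558.
- J. Giesl, P. Giesl and M. Hark. 2019. Computing expected runtimes for constant probability programs. *CADE*.
- H. Gimbert and W. Zielonka. 2005. Games where you can play optimally without any memory. *CONCUR*.
- P. Koiran, M. Cosnard and M. Garzon. 1994. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132.
- M. Labbadi, R. Majumdar, V. R. Sathiyanarayana and S. Soudjani. 2026. Formal reasoning about performance models. arXiv:2609.37728.
- J. Lamperti. 1960. Criteria for the recurrence or transience of stochastic process I. *J. Math. Anal. Appl.* 1.
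- C. H. Lo and A. R. Wade. 2017. Non-homogeneous random walks on a half strip with generalized Lamperti drifts. arXiv:1512.04242.
- R. Majumdar and V. R. Sathiyanarayana. 2025. Sound and complete proof rules for probabilistic termination. *Proc. ACM Program. Lang.* 9 (POPL). arXiv:2404.19724.
- A. McIver, C. Morgan, B. L. Kaminski and J.-P. Katoen. 2018. A new proof rule for almost-sure termination. *Proc. ACM Program. Lang.* 2 (POPL), Article 33. arXiv:1711.03588.
- M. Moosbrugger, E. Bartocci, J.-P. Katoen and L. Kovács. 2021. Automated termination analysis of polynomial probabilistic programs. *ESOP*. arXiv:2010.03444.
- A. J. Wilkie. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- C. Xu, M. C. Hansen and C. Wiuf. 2023. Full classification of dynamics for one-dimensional continuous-time Markov chains with polynomial transition rates. arXiv:2006.10548.
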